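\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.3in,left=1.2in,right=1.2in]{geometry}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\begin{document}

\title{Block Alpha-Circulant Iterations with Varying Blocks and the Black-Box Parallel Complexity of Implicit Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Implicit diffusion operators, which represent covariance matrices in data assimilation, can be applied in parallel across the time steps using block $\alpha$-circulant preconditioners. We study the case of varying diagonal blocks $I+K_j$, where the $K_j$ are symmetric positive semidefinite and need not commute. Suppose that $K\preceq K_j\preceq\kappa K$, and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If the preconditioner is built on a fixed multiple of $K$, no Krylov method can guarantee a convergence factor below $\sin(\pi\rho/2)$. We give a modified Chebyshev recurrence which uses such a preconditioner, with any $\alpha<\rho/(1+\rho)$, and has the factor $\rho$. We prove that $\rho$ is the optimal worst-case factor per parallel round among deterministic black-box methods. These methods may use $K$ freely, and in each round may apply arbitrary functions of arbitrary linear combinations of the blocks, to a number of vectors that is independent of the block size. If the blocks also have total logarithmic variation at most $V$, we show that the optimal number of rounds to reach accuracy $e^{-L}\le1/2$ is of order $\min\{\sqrt\kappa\,L,\ \sqrt{VL}+L/\ln(2+L/V)\}$, for $\kappa\ge2$ and $V\ge1$. The worst case is taken over all numbers and sizes of blocks, and the lower bounds use large anticommuting matrices.
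\end{abstract}

\section{Introduction}

In variational data assimilation, the product of a large covariance matrix with a vector is often computed by taking several implicit steps of a diffusion equation \cite{W16}. The steps are sequential, but they can be collected into an all-at-once system whose iterative solution is parallel across the steps \cite{W18}. If the diffusion operator changes from step to step, as it also does for a parabolic equation with time-dependent coefficients, this system is $\cA x=b$ with
\begin{equation}\label{eq:A}
\cA=\begin{pmatrix}A_1\\-I_N&A_2\\&\ddots&\ddots\\&&-I_N&A_\ell\end{pmatrix},\qquad
x=\begin{pmatrix}x_1\\x_2\\\vdots\\x_\ell\end{pmatrix},\qquad
b=\begin{pmatrix}b_1\\0\\\vdots\\0\end{pmatrix}.
\end{equation}
Here $A_j=I_N+K_j$, where $K_j\in\mathbb R^{N\times N}$ is symmetric positive semidefinite, and $x_\ell=A_\ell^{-1}\cdots A_1^{-1}b_1$. We do not assume that the blocks commute, and we impose no bound on their norms.

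We measure the change in the blocks in two ways. They have \emph{contrast} at most $\kappa>1$ if, for a symmetric positive semidefinite reference matrix $K$,
\begin{equation}\label{eq:C}
K\preceq K_j\preceq\kappa K,\qquad j=1,\dots,\ell.
\end{equation}
They have \emph{variation} at most $V$ if, for some $v_j\ge0$,
\begin{equation}\label{eq:V}
e^{-v_j}K_j\preceq K_{j+1}\preceq e^{v_j}K_j,\qquad v_1+\dots+v_{\ell-1}\le V.
\end{equation}
For standard discretizations of $-\nabla\cdot(a_j\nabla)$, both conditions follow from the same pointwise inequalities for the coefficients $a_j$, so $\kappa$ and $V$ do not depend on the mesh. Throughout, we write
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

For equal blocks, circulant and $\alpha$-circulant preconditioners are well understood \cite{LinNg,MPW}. Tabeart, G\"urol, Pearson and Weaver \cite{TGPW} combine them with Chebyshev semi-iteration (CI), which is attractive for covariance operators because it is linear in $b_1$. They observe that varying blocks can be replaced in the preconditioner by a representative or average $\widehat A$, as in \cite{GH}. They also point out that their eigenvalue bounds are then lost, and leave it in doubt whether CI can still be used. This raises two questions. Can the speed of CI be recovered for varying blocks? How fast can any method be that is built from solves with representative blocks?

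Partial answers to the first question are available. A convergence estimate for averaged preconditioners is recorded in \cite[Section 2.2]{asQ}, but it involves the norm of the deviation from the representative, which for diffusion grows under mesh refinement. Neum\"uller and Smears \cite{NS} obtain rates independent of $\ell$ and $N$ under \eqref{eq:C}, using a saddle point reformulation. For the sum of a positive definite matrix with condition number $\kappa$ and a skew-symmetric matrix, the splitting of \cite{BGN} has the factor $\rho$ but needs solves with both parts. Chen and Wei \cite{CW} avoid solves with the symmetric part, and reduce a bound on the squared error by $(1+\kappa^{-1/2})^{-1}$ per step. A dependence on $\sqrt\kappa$ is therefore not new in itself. On the second question, we know of the logarithmic limits on parallel time in \cite{Worley} and of sharp bounds for particular algorithms \cite{South}, but of no lower bound in terms of $\kappa$ or $V$.

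In this paper we answer both questions. Under \eqref{eq:C}, with $\widehat A=I_N+\theta K$ for any fixed $\theta>0$, no Krylov method can guarantee a factor below $\sin(\pi\rho/2)\approx1-\pi^2/(2\kappa)$. However, the factor $\rho\approx1-2/\sqrt\kappa$ is attained by a modification of CI whose main feature is a change of sign of the time derivative in the momentum term.

Our main result, Theorem \ref{thm:main}, concerns all deterministic methods that access the blocks in parallel rounds, by applying functions of their linear combinations to vectors. Operations with $K$ alone are free, and the number of vectors per round is arbitrary but independent of $N$. In the worst case over $\ell$ and $N$, the optimal factor per round under \eqref{eq:C} is exactly $\rho$. Under \eqref{eq:C} and \eqref{eq:V}, with $\kappa\ge2$ and $V\ge1$, the optimal number of rounds to compute $x_\ell$ with error $\epsilon\|b_1\|_2$, $\epsilon\le1/2$, is within absolute constant factors of
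\begin{equation}\label{eq:law}
\min\left\{\sqrt\kappa\,L,\ \ \sqrt{VL}+\frac{L}{\ln(2+L/V)}\right\},\qquad L=\ln(1/\epsilon).
\end{equation}
The second expression has the form found by Gao and Ji \cite{GJ} for the quantum query complexity of imaginary-time evolution. Their parameter is the norm of the generator multiplied by the final time, which depends on the mesh, whereas ours measures only the change in the blocks. Lower bounds from scalar polynomial approximation do not apply in our setting, since a problem with equal blocks is solved in a single round.

In Section \ref{sec:prec} we introduce the preconditioner and prove the limitation of Krylov methods. Section \ref{sec:cheb} presents the modified Chebyshev iteration, and Section \ref{sec:win} a windowed iteration for blocks of bounded variation. In Section \ref{sec:opt} we prove the matching lower bounds. Our conclusions are given in Section \ref{sec:conc}.

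\section{Block $\alpha$-circulant preconditioning with varying blocks}\label{sec:prec}

Let $C_\alpha\in\mathbb R^{\ell\times\ell}$ have ones on its subdiagonal, $\alpha$ in position $(1,\ell)$, and zeros elsewhere. Set $\cD=(I_\ell-C_0)\otimes I_N$ and $\cC=(C_1-C_0)\otimes I_N$, so that $\cA=\cD+\diag(K_j)$. The preconditioner with representative $\widehat A=I_N+\theta K$ is
\begin{equation}\label{eq:P}
\cP_\alpha=I_\ell\otimes\widehat A-C_\alpha\otimes I_N=\cD+\theta I_\ell\otimes K-\alpha\cC .
\end{equation}
For $0<\alpha<1$, a scaled Fourier transform across the blocks reduces a solve with $\cP_\alpha$ to $\ell$ independent solves with $\widehat A-\lambda_jI_N$, where $\lambda_j^\ell=\alpha$; see \cite[Section 2.2]{TGPW}.

We write $\|\cdot\|$ for the two-norm. For block vectors we use $\|y\|_{\max}=\max_j\|y_j\|$ and $\|y\|_\Sigma=\sum_j\|y_j\|$.

\subsection{Stability and analytic dependence on the blocks}

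In place of eigenvalue bounds, we embed \eqref{eq:A} in a family of stable problems that depends analytically on a parameter. Re-expansion in such a parameter is familiar from the work of Eyre and Milton on composite materials \cite{EM}. We need two elementary results.

\begin{lem}\label{lem:stab}
Let $M_1,\dots,M_\ell\in\mathbb C^{N\times N}$ have positive semidefinite Hermitian parts, and let $c\in\mathbb C$ with $|c|<1$. Then $\mathcal M=\cD+\diag(M_j)-c\,\cC$ is invertible, and $\|\mathcal M^{-1}g\|_{\max}\le\|g\|_\Sigma/(1-|c|)$ for all $g$.
\end{lem}
\begin{proof}
If $\mathcal My=g$, then $(I_N+M_j)y_j=y_{j-1}+g_j$ with $y_0=cy_\ell$. As $\|(I_N+M_j)y_j\|\ge\|y_j\|$, we obtain $\|y\|_{\max}\le|c|\,\|y\|_{\max}+\|g\|_\Sigma$. Both claims follow.
\end{proof}

The weights in the next result are classical in the optimal recovery of bounded analytic functions; see e.g.\ \cite{Osi}.

\begin{lem}\label{lem:weights}
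Let $F(w)=\sum_{k\ge0}F_kw^k$ be a vector-valued analytic function on $|w|<1$, bounded by $\Gamma$ in some norm. For $0<t<1$ and $n\ge1$, the vector
\[
F(t)-\sum_{k=0}^{n-1}\big(1-t^{2(n-k)}\big)t^kF_k
\]
is bounded by $\Gamma t^n$ in the same norm.
\end{lem}
\begin{proof}
This vector equals
\[
t^n\sum_{k\ge0}t^{|k-n|}F_k=t^n\lim_{s\uparrow1}\frac1{2\pi}\int_0^{2\pi}F(se^{i\varphi})\,e^{-in\varphi}\,\frac{1-t^2}{|1-te^{i\varphi}|^2}\,d\varphi,
\]
and the Poisson kernel in the integrand is positive with mean one.
\end{proof}

\subsection{Convergence of Krylov methods}

Starting from zero, the $n$-th iterate of CI, or of left- or right-preconditioned GMRES, lies in the Krylov space $\mathcal K_n=\mathcal K_n(\cP_\alpha^{-1}\cA,\cP_\alpha^{-1}b)$. We show that this space is too small to give the factor $\rho$. In the following example, $\theta=(\kappa+1)/2$ makes $\widehat A$ the mean of the blocks.

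\begin{thm}\label{thm:krylov}
Fix $\kappa>1$, $\theta>0$, $0\le\alpha\le1$ and $n\ge1$. For even $\ell$ let $N=2$, $\tau=\ell^{-1/2}$, $K=\tau I_2$ and $b_1=(1,1)^\top$. Let $K_j=\tau\diag(1,\kappa)$ for $j\le\ell/2$, and $K_j=\tau\diag(\kappa,1)$ otherwise. Then
\[
\liminf_{\ell\to\infty}\ \min_{y\in\mathcal K_n}\|x-y\|_{\max}\ \ge\ \frac{\sin^n(\pi\rho/2)}{6(n+1)\max\{1,\kappa/\theta\}} .
\]
\end{thm}
\begin{proof}
The space $\mathcal K_n$ is spanned by $q^{(k)}=(\cP_\alpha^{-1}(\cP_\alpha-\cA))^k\cP_\alpha^{-1}b$, $0\le k<n$. Label the two components of each block by $\mu\in\{1,\kappa\}$. For $\alpha=0$ and $j\le\ell/2$, component $\mu$ of $q^{(k)}_j$ is
\[
\tau^k(\theta-\mu)^k\binom{j+k-1}{k}(1+\tau\theta)^{-j-k}.
\]
For $\alpha>0$, insert the series $\cP_\alpha^{-1}=\sum_{i\ge0}(1+\tau\theta)^{-i-1}C_\alpha^i\otimes I_2$. A nonzero term involving $\alpha$ has passed from the first block to the last, so it contains at least $\ell-1$ factors $C_\alpha$. These terms contribute $O\big(\sum_{i\ge\ell-1}\binom{i+k}{k}(1+\tau\theta)^{-i}\big)$, which tends to zero. Hence, as $\ell\to\infty$ and $j\tau\to t>0$, component $\mu$ of $q_j^{(k)}$ tends to $(\theta-\mu)^kt^ke^{-\theta t}/k!$, and that of $x_j$ tends to $e^{-\mu t}$.

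Let $\epsilon$ denote the limit inferior. The limits of the $q^{(k)}$ are linearly independent, so the coefficients of the minimizers are bounded. Passing to a subsequence, we find $c_0,\dots,c_{n-1}$ with
\[
\Big|e^{-\mu t}-\sum_{k<n}c_k(\theta-\mu)^k\frac{t^k}{k!}e^{-\theta t}\Big|\le\epsilon,\qquad t>0,\quad\mu\in\{1,\kappa\}.
\]
Put $p(z)=1-(1-z)\sum_kc_kz^k$. The Laplace transform gives $\big|p\big(\frac{\theta-\mu}{s+\theta}\big)\big|\le\epsilon|s+\mu|/\Re(s)$ for $\Re(s)>0$. With $s=\theta(1-\xi)/(1+\xi)$, it follows that
\[
\Big|p\Big(\big(1-\tfrac\mu\theta\big)\tfrac{1+\xi}2\Big)\Big|\le\frac{2\epsilon\max\{1,\kappa/\theta\}}{1-|\xi|},\qquad|\xi|<1 .
\]
The maximum modulus of a polynomial of degree at most $n$ grows by at most a factor $e$ between $|\xi|=n/(n+1)$ and $|\xi|=1$. Thus $|p|\le6(n+1)\max\{1,\kappa/\theta\}\epsilon$ on the two closed discs whose diameters join $0$ to $1-\mu/\theta$.

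The map $\zeta=1/z$ takes the exterior of these discs to the strip or half-plane
\begin{equation}\label{eq:Omega}
\Omega=\{\zeta\in\mathbb C:\ (1-\mu/\theta)\Re(\zeta)<1\ \text{ for }\mu=1,\kappa\}.
\end{equation}
Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$. The function $\varphi(\zeta)^np(1/\zeta)$ is analytic and bounded on $\Omega$, and $p(1)=1$. By the maximum principle, $|\varphi(1)|^n\le6(n+1)\max\{1,\kappa/\theta\}\epsilon$. Appendix \ref{app} shows that $|\varphi(1)|\ge\sin(\pi\rho/2)$, which completes the proof.
\end{proof}

\begin{rem}
For $\alpha=0$ and $\theta=\sqrt\kappa$, this factor is attained for all blocks satisfying \eqref{eq:C}. By Lemma \ref{lem:stab}, $(\cP_0+\zeta(\cA-\cP_0))^{-1}b$ is bounded by $\|b_1\|$ on $\Omega$, and its Taylor coefficients at zero are the $q^{(k)}$. Lemma \ref{lem:weights}, applied to its composition with $\varphi^{-1}$, gives $y\in\mathcal K_n$ with $\|x-y\|_{\max}\le\sin^n(\pi\rho/2)\|b_1\|$.
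\end{rem}

\section{Applying the preconditioner within a modified Chebyshev iteration}\label{sec:cheb}

We now take $\theta=\sqrt\kappa$. If the spectrum of $\cP_0^{-1}\cA$ were known to lie in $[1/\theta,\theta]$, the stationary form of CI \cite{GV} would compute its updates $d^{(k)}=x^{(k+1)}-x^{(k)}$ from
\[
\cP_0d^{(k)}=(1-\rho^2)(b-\cA x^{(k)})+\rho^2(\theta I_\ell\otimes K+\cD)\,d^{(k-1)} .
\]
Algorithm \ref{alg:cheb} reverses the sign of $\cD$ in the last term, which takes the iterates out of the Krylov space. It also contains a correction for the corner block of $\cP_\alpha$, and scalars $t_k$ that generate the weights of Lemma \ref{lem:weights}.

\begin{algorithm}[ht]
\caption{Modified Chebyshev iteration for blocks of contrast at most $\kappa$}\label{alg:cheb}
\textbf{Input:} $b$, $K$, $\kappa$, $\alpha$, $n$\\
\textbf{Output:} approximation $x^{(n)}$ to $x$\\
1: Set $\theta=\sqrt\kappa$, $x^{(0)}=d^{(-1)}=d^{(-2)}=0$, $t_0=1$, and $t_k=1+\rho^{2k}$ for $k\ge1$.\\
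2: \textbf{for} $k=0,\dots,n-1$\\
3: \quad $g^{(k)}=(1-\rho^2)(t_kb-\cA x^{(k)})+\rho^2(\theta I_\ell\otimes K-\cD)\,d^{(k-1)}-\alpha\rho^2\,\cC d^{(k-2)}$.\\
4: \quad Solve $\cP_\alpha d^{(k)}=g^{(k)}$, and set $x^{(k+1)}=x^{(k)}+d^{(k)}$.\\
5: \textbf{end for}
\end{algorithm}

The next result allows the preconditioner to be applied approximately, for instance by the nested Chebyshev or saddle point approaches of \cite{TGPW}.

\begin{thm}\label{thm:cheb}
Assume \eqref{eq:C}, let $0\le\alpha<\rho/(1+\rho)$, and put $c_\alpha=(1-\alpha-\alpha/\rho)^{-1}$. Let $r^{(k)}=\cP_\alpha d^{(k)}-g^{(k)}$ be the residuals of the solves in Algorithm \ref{alg:cheb}. Then
\[
\|x-x^{(n)}\|_{\max}\le c_\alpha\Big(\rho^n\|b_1\|+\sum_{k=0}^{n-1}(n-k)\rho^{\,n-k-1}\|r^{(k)}\|_\Sigma\Big).
\]
\end{thm}
\begin{proof}
Let $Y_j=(2K_j-(\kappa+1)K)/(\kappa-1)$, so that $K\pm Y_j\succeq0$. For $|w|<1$ define
\begin{align*}
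K_j(w)&=\frac\theta2\Big(\frac{1+w}{1-w}(K+Y_j)+\frac{1-w}{1+w}(K-Y_j)\Big)=\theta\,\frac{(1+w^2)K+2wY_j}{1-w^2},\\
\cA(w)&=\cD+\diag(K_j(w))-\alpha(1-w/\rho)\,\cC .
\end{align*}
We have $\theta(1+\rho^2)/(1-\rho^2)=(\kappa+1)/2$ and $2\theta\rho/(1-\rho^2)=(\kappa-1)/2$. Hence $\cA(0)=\cP_\alpha$ and $\cA(\rho)=\cA$. Both $\frac{1+w}{1-w}$ and its reciprocal have positive real part, so Lemma \ref{lem:stab} gives $\|\cA(w)^{-1}g\|_{\max}\le c_\alpha\|g\|_\Sigma$ on the whole disc. By Cauchy's estimate, the coefficients of $\cA(w)^{-1}=\sum_k\mathcal B_kw^k$ satisfy the same bound.

Introduce the formal series $X(z)=\sum_{k\ge0}x^{(k+1)}z^k$ and $r(z)=\sum_{k\ge0}r^{(k)}z^k$, and note that
\[
\sum_{k\ge0}d^{(k)}z^k=(1-z)X(z),\qquad t(z):=\sum_{k\ge0}t_kz^k=\frac{1-\rho^2z^2}{(1-z)(1-\rho^2z)} .
\]
The recurrence becomes
\[
\Big[(1-z)\big(\cP_\alpha-\rho^2z(\theta I_\ell\otimes K-\cD)+\alpha\rho^2z^2\cC\big)+(1-\rho^2)z\cA\Big]X(z)=(1-\rho^2)t(z)b+r(z).
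\]
In the square bracket, the coefficients of $\cD$, $\cC$, $I_\ell\otimes K$ and $\diag(Y_j)$ are respectively
\[
1-\rho^2z^2,\qquad-\alpha(1-z)(1-\rho^2z^2),\qquad\theta(1+\rho^2z^2),\qquad2\theta\rho z .
\]
The bracket therefore equals $(1-\rho^2z^2)\cA(\rho z)$, and
\[
X(z)=\cA(\rho z)^{-1}\Big(\sum_{i\ge0}(1-\rho^{2i+2})z^i\,b+\frac{r(z)}{1-\rho^2z^2}\Big).
\]
Taking the coefficient of $z^{n-1}$, with $\mathcal B_k=0$ for $k<0$, we obtain
\[
x^{(n)}=\sum_{k<n}\big(1-\rho^{2(n-k)}\big)\rho^k\mathcal B_kb+\sum_{k<n}\rho^{\,n-k-1}\big(\mathcal B_{n-k-1}+\mathcal B_{n-k-3}+\cdots\big)r^{(k)} .
\]
The result follows from Lemma \ref{lem:weights} with $F(w)=\cA(w)^{-1}b$ and $t=\rho$.
\end{proof}

Theorem \ref{thm:cheb} has several practical consequences.
\begin{itemize}
\item Each iteration uses one application of $\cP_\alpha^{-1}$ and products with the $A_j$ and $K$, which are parallel across the blocks. It needs no inner products and no spectral information beyond \eqref{eq:C}.
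\item The parameter $\alpha$ affects only the constant. For $\kappa\ge2$ and $\alpha=0.01$ we have $c_\alpha<1.08$, so $\alpha$ need not decrease with $\ell$ or with the tolerance.
\item With exact inner solves, or a fixed number of inner Chebyshev steps, $x_\ell^{(n)}=U_nb_1$ for a fixed matrix $U_n$. A covariance approximation $U_nU_n^\top$ is thus symmetric positive semidefinite for every $n$, provided conjugate shifts are treated alike so that $U_n$ is real.
\item For $\kappa=100$, the factors $\rho$ and $\sin(\pi\rho/2)$ are about $0.818$ and $0.959$. Their powers fall below $10^{-6}$ after $69$ and $335$ steps respectively.
\end{itemize}

\section{Applying the preconditioner on windows}\label{sec:win}

We now assume only \eqref{eq:V}, so that a single good representative may not exist. Given $\delta>0$, we divide the steps into consecutive windows. A window that starts at $j_0$ contains all $j\ge j_0$ with $v_{j_0}+\dots+v_{j-1}\le\delta$. This gives $M\le1+V/\delta$ windows. Denote the matrices in window $i$ by $K_{i,1},\dots,K_{i,m_i}$, and let $\widehat K_i=K_{i,1}$. Then $\pm(K_{i,j}-\widehat K_i)\preceq(e^\delta-1)\widehat K_i$. We define the propagators
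\[
\Phi_i(w)=\big(I+\widehat K_i+w(K_{i,m_i}-\widehat K_i)\big)^{-1}\cdots\big(I+\widehat K_i+w(K_{i,1}-\widehat K_i)\big)^{-1},
\]
so that $x_\ell=\Phi_M(1)\cdots\Phi_1(1)b_1$.

Treating the windows one after another would take at least $M$ sequential steps. To do better, we use the fact that a window cannot move a vector far without reducing its norm.

\begin{lem}\label{lem:avg}
If $|w|(e^\delta-1)\le1/2$, then $\|y_0-\Phi_i(w)y_0\|^2\le7\big(\|y_0\|^2-\|\Phi_i(w)y_0\|^2\big)$ for all $y_0\in\mathbb C^N$.
\end{lem}
\begin{proof}
We drop the index $i$. For a sequence $u=(u_0,\dots,u_m)$, define a seminorm by
\[
[u]^2=\sum_{j=1}^m\big(\|u_j-u_{j-1}\|^2+2u_j^*\widehat Ku_j\big).
\]
If $(I+\widehat K)u_j-u_{j-1}=g_j$ for all $j$, then taking inner products with $u_j$ and summing gives
\begin{equation}\label{eq:energy}
\|u_m\|^2-\|u_0\|^2+[u]^2=2\,\Re\sum_ju_j^*g_j .
\end{equation}
Let $y$ be the trajectory from $y_0$ to $y_m=\Phi(w)y_0$. It corresponds to $g_j=w(\widehat K-K_j)y_j$, and for this $g$ the right-hand side of \eqref{eq:energy} is at most $\frac12[y][u]$. The choice $u=y$ yields $[y]^2\le2(\|y_0\|^2-\|y_m\|^2)$.

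Next let $\widehat y_j=(I+\widehat K)^{-j}y_0$ and $u=y-\widehat y$. Then $\|u_m\|^2+[u]^2\le\frac12[y][u]$, so $[u]\le\frac12[y]$ and $\|u_m\|\le\frac14[y]$. The symmetric matrix $(I+\widehat K)^{-m}$ has its eigenvalues in $[0,1]$, and \eqref{eq:energy} holds for $\widehat y$ with $g=0$. Hence
\[
\|y_0-\widehat y_m\|^2\le\|y_0\|^2-\|\widehat y_m\|^2=[\widehat y]^2\le\tfrac94[y]^2 .
\]
We conclude that $\|y_0-y_m\|\le\frac74[y]$, which gives the claim with constant $49/8$.
\end{proof}

Algorithm \ref{alg:win} solves a block $\alpha$-circulant system with $\alpha=a\lambda$ on every window simultaneously. The windows are coupled only through line 3, a recurrence with scalar coefficients that can be evaluated by a parallel prefix sum.

\begin{algorithm}[ht]
\caption{Windowed iteration for blocks of variation at most $V$}\label{alg:win}
\textbf{Input:} $b_1$, the windows, $a,\lambda\in(0,1)$, $R>1$, $n$\\
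\textbf{Output:} approximation $\widetilde x_\ell=\lambda^{-M}\sum_{k<n}(1-R^{-2(n-k)})s_M^{(k)}$ to $x_\ell$\\
1: Set $s_0^{(0)}=b_1$, $s_0^{(k)}=0$ for $k\ge1$, and $h_i^{(-1)}=y_{i,j}^{(-1)}=0$.\\
2: \textbf{for} $k=0,\dots,n-1$\\
3: \quad $s_i^{(k)}=as_{i-1}^{(k)}+(1-a^2)h_i^{(k-1)}$ for $i=1,\dots,M$.\\
4: \quad For all $i$ in parallel, solve
\begin{align*}
(I+\widehat K_i)y_{i,j}^{(k)}-y_{i,j-1}^{(k)}&=(\widehat K_i-K_{i,j})y_{i,j}^{(k-1)},\qquad j=1,\dots,m_i,\\
y_{i,0}^{(k)}-a\lambda y_{i,m_i}^{(k)}&=s_{i-1}^{(k)}-ah_i^{(k-1)}.
\end{align*}
5: \quad $h_i^{(k)}=\lambda y_{i,m_i}^{(k)}-ay_{i,0}^{(k)}$ for all $i$.\\
6: \textbf{end for}
\end{algorithm}

\begin{thm}\label{thm:win}
Assume \eqref{eq:V} with $V\ge1$, and let $n\ge1$.
\begin{enumerate}
\item[(i)] If $n\le64V$, put $\eta=n/(128V)$ and choose $\delta=1/3$, $a=1-\eta$, $\lambda=1-\eta^2$, $R=e^{\eta/12}$. Then $\|x_\ell-\widetilde x_\ell\|\le e^{-n^2/(3072V)}\|b_1\|$.
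\item[(ii)] If $n>64V$, choose $\delta=8V/n$, $R=n/(18V)$, $a=\lambda=1/(3R)$. Then $\|x_\ell-\widetilde x_\ell\|\le(18V/n)^{n/2}\|b_1\|$.
\end{enumerate}
\end{thm}
\begin{proof}
In both cases $R(e^\delta-1)\le1/2$, so Lemma \ref{lem:avg} applies for $|w|<R$. In particular $\|\Phi_i(w)\|\le1$ there. On this disc define
\[
T_i=\lambda\Phi_i(w),\qquad B_i=(T_i-aI)(I-aT_i)^{-1},\qquad\Psi_i=(aI+wB_i)(I+awB_i)^{-1}.
\]
We use the following identity, valid for any matrix $T$ and real $a$:
\begin{equation}\label{eq:mob}
\|(I-aT)y\|^2-\|(T-aI)y\|^2=(1-a^2)\big(\|y\|^2-\|Ty\|^2\big).
\end{equation}

We first show that $\|B_i\|\le1/R$. In case (ii), $\|B_i\|\le(\lambda+a)/(1-a\lambda)\le1/R$. In case (i), write
\begin{align*}
(I-aT_i)y&=(1-a\lambda)y+a\lambda(y-\Phi_iy),\\
\|y\|^2-\|T_iy\|^2&=(1-\lambda^2)\|y\|^2+\lambda^2\big(\|y\|^2-\|\Phi_iy\|^2\big).
\end{align*}
Since $\eta\le1/2$, we have $1-a\lambda\le\frac32\eta$, $1-\lambda^2\ge\frac74\eta^2$ and $1-a^2\ge\frac32\eta$. Lemma \ref{lem:avg} and the Cauchy--Schwarz inequality give
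\[
\|(I-aT_i)y\|^2\le\big(\tfrac97+7\big)\big(\|y\|^2-\|T_iy\|^2\big)\le9\big(\|y\|^2-\|T_iy\|^2\big).
\]
By \eqref{eq:mob}, $\|B_i\|^2\le1-\eta/6\le R^{-2}$.

Thus $\|wB_i\|<1$, and \eqref{eq:mob} with $-a$ in place of $a$ shows that $\|\Psi_i\|\le1$. Let $s_0=b_1$ and $s_i=\Psi_is_{i-1}$. Then $s_M$ is analytic and bounded by $\|b_1\|$ on $|w|<R$. At $w=1$ we have $\Psi_i=T_i$, so $s_M(1)=\lambda^Mx_\ell$.

To identify its Taylor coefficients, put $g_i=(I+awB_i)^{-1}s_{i-1}$, $h_i=B_ig_i$ and $y_{i,0}=(I-aT_i)^{-1}g_i$. Let $y_{i,j}$ be the trajectory from $y_{i,0}$ to $y_{i,m_i}=\Phi_iy_{i,0}$. Then
\begin{gather*}
s_i=as_{i-1}+(1-a^2)wh_i,\qquad y_{i,0}-a\lambda y_{i,m_i}=s_{i-1}-awh_i,\\
h_i=\lambda y_{i,m_i}-ay_{i,0},\qquad(I+\widehat K_i)y_{i,j}-y_{i,j-1}=w(\widehat K_i-K_{i,j})y_{i,j}.
\end{gather*}
The coefficients of $w^k$ in these equations are lines 3--5 of Algorithm \ref{alg:win}, which have a unique solution by Lemma \ref{lem:stab}. Hence $s_M(w)=\sum_ks_M^{(k)}w^k$. Applying Lemma \ref{lem:weights} to $s_M(Rw)$ with $t=1/R$ gives
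\[
\|x_\ell-\widetilde x_\ell\|\le\lambda^{-M}R^{-n}\|b_1\| .
\]
In case (i), $M\le4V$ and $\ln(1/\lambda)\le\frac43\eta^2$, so the logarithm of this factor is at most $\frac{16}3V\eta^2-\frac1{12}n\eta=-n^2/(3072V)$. In case (ii), $M\le n/4$ and $R\ge3$, so $\lambda^{-M}\le R^{n/2}$.
\end{proof}

The constants in Theorem \ref{thm:win} have not been optimized. Both cases are covered by the bound
\begin{equation}\label{eq:winrate}
\|x_\ell-\widetilde x_\ell\|\le\exp\big(-c\,n\ln(1+n/V)\big)\|b_1\|,
\end{equation}
where $c>0$ is an absolute constant.

\section{Optimality among time-parallel methods}\label{sec:opt}

We now ask whether better averages, more representatives or more processors could improve these rates. A \emph{method} is given $\ell$, $N$ and $b_1$, together with $K$ and $\kappa$ if \eqref{eq:C} is imposed, and the $v_j$ if \eqref{eq:V} is imposed. Its only other access to the blocks is through queries that return
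\begin{equation}\label{eq:query}
f(c_0K+c_1K_1+\dots+c_\ell K_\ell)\,y .
\end{equation}
The method chooses $y\in\mathbb C^N$, the numbers $c_j\in\mathbb C$, and any function $f$ for which the matrix function is defined. If \eqref{eq:C} is not imposed, then $c_0=0$. In one \emph{round} it submits up to $p$ queries simultaneously, where $p$ may depend arbitrarily on $\ell$, $\kappa$, $V$ and the number of rounds, but not on $N$. Between rounds, any deterministic computation is allowed.

Queries include products and shifted solves with single blocks or weighted averages, as well as exact exponentials of averages. The model therefore contains averaged $\alpha$-circulant preconditioners within any outer iteration. It also contains Parareal and multigrid-in-time methods whose propagators are built from such operations, with each sequential step counted as a round.

Let $\err_n(\kappa,V)$ be the infimum, over methods with $n$ rounds, of the worst-case value of $\|x_\ell-\widetilde x_\ell\|/\|b_1\|$, where $\widetilde x_\ell$ is the output. The worst case is over all $\ell$, $N$ and all problems satisfying \eqref{eq:C} and \eqref{eq:V}. An infinite value of $\kappa$ or $V$ means that the corresponding condition is dropped.

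\subsection{Anticommuting blocks}

Let $E$ be a finite-dimensional real Euclidean space. Let $\cH$ be its exterior algebra with the usual inner product, and let $\cH_{\le k}$ be the subspace of elements of degree at most $k$. For $u\in E$, let $\Lambda(u)$ be the map $y\mapsto u\wedge y$, and set
\[
\gamma(u)=\Lambda(u)+\Lambda(u)^\top,\qquad\beta(u)=\Lambda(u)-\Lambda(u)^\top .
\]
Writing $\{X,Y\}=XY+YX$, these matrices satisfy the standard relations
\begin{equation}\label{eq:car}
\{\gamma(u),\gamma(u')\}=-\{\beta(u),\beta(u')\}=2\langle u,u'\rangle I,\qquad\{\gamma(u),\beta(u')\}=0 .
\end{equation}
For $\tau>0$ and unit vectors $u_1,\dots,u_\ell\in E$, we consider
\begin{equation}\label{eq:hard}
K_j=\tau\sqrt\kappa\,\big(\omega I-\nu\gamma(u_j)\big),\qquad\omega=\frac{\kappa+1}{2\sqrt\kappa},\quad\nu=\frac{\kappa-1}{2\sqrt\kappa},
\end{equation}
and write $U=A_\ell^{-1}\cdots A_1^{-1}$. For these blocks, any function of an average raises the degree by at most one, just as a matrix--vector product does. The next result combines this fact with a resisting oracle in the style of \cite{Nem}.

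\begin{lem}\label{lem:reduce}
The matrices \eqref{eq:hard} satisfy \eqref{eq:C} with $K=\tau I$, and \eqref{eq:V} with $v_j=\nu\|u_{j+1}-u_j\|$. If $\sum_jv_j\le V$ and $y\in\cH_{\le k}$ is a unit vector, then
\[
\err_n(\kappa,V)\ge\dist(Uy,\cH_{\le k+n}).
\]
\end{lem}
\begin{proof}
Each $\gamma(u_j)$ is a symmetric involution, so $K_j$ has eigenvalues $\tau$ and $\kappa\tau$. Since $\omega^2-\nu^2=1$, the matrix $X=K_j^{-1}K_{j+1}$ equals $(\omega I+\nu\gamma(u_j))(\omega I-\nu\gamma(u_{j+1}))$. By \eqref{eq:car}, $X+X^{-1}=(2+v_j^2)I$. Every eigenvalue $e^t$ of $X$ therefore satisfies $2+t^2\le2\cosh t=2+v_j^2$, which proves \eqref{eq:V}.

A complex linear combination of $K$ and the $K_j$ has the form $cI+\gamma(u)$, with $u$ in the complexification of $E$. As $\gamma(u)^2$ is a multiple of $I$, every function of this matrix has the form $c'I+c''\gamma(u)$. It therefore maps $\cH_{\le i}$ into $\cH_{\le i+1}$, after complexification.

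Fix a method, and let $\mathcal Z=\mathbb R^{2(pn+1)}$ and $N=\dim(\cH\oplus\mathcal Z)$. We use the problem with matrices $Q(K_j\oplus\tau I)Q^\top$, reference $\tau I_N$ and $b_1=Qy$, where the orthogonal map $Q:\cH\oplus\mathcal Z\to\mathbb R^N$ is chosen as the method runs. After $i$ rounds, $Q$ will have been fixed only on $\cH_{\le k+i}\oplus\mathcal Z_i$, where $\mathcal Z_i\subset\mathcal Z$ and $\dim\mathcal Z_i\le2pi$. All answers given so far will be correct for every orthogonal extension. For $i=0$, any isometry on $\cH_{\le k}$ will do.

Given the next queries, we extend $Q$ to at most $2p$ further directions of $\mathcal Z$, so that its range contains the real and imaginary parts of all query vectors. This defines $\mathcal Z_{i+1}$. We then extend $Q$ isometrically to $\cH_{\le k+i+1}\oplus\mathcal Z_{i+1}$. The queried matrices act as scalars on $\mathcal Z$, so by the previous paragraph all answers are now determined.

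After $n$ rounds, we place the output in $Q(\cH_{\le k+n}\oplus\mathcal Z)$ in the same way, and complete $Q$ arbitrarily. Since $x_\ell=QUy$, the error is at least $\dist(Uy,\cH_{\le k+n})$.
\end{proof}

\subsection{A lower bound at constant accuracy}

If $u_j$ moves slowly, the solution follows the weakly damped eigenspace of $K_j$, and its degree grows as it does so.

\begin{prop}\label{prop:const}
If $n\ge1$ and $(45n)^2\le\min\{\kappa,V\}$, then $\err_n(\kappa,V)>1/2$.
\end{prop}
\begin{proof}
Put $s=45n$, $m=2n+2$, $\ell=ms$ and $\psi=\pi/(2s)$. We use \eqref{eq:hard} with contrast $s^2$ and $\tau=s^{-2}$. Let $e_0,\dots,e_m$ be an orthonormal basis of $E$. Starting at $u_0=e_0$, let $u_j$ move in steps of angle $\psi$ along the quarter circles from $e_0$ to $e_1$, from $e_1$ to $e_2$, and so on. Then $v_j\le s\psi/2<1$, so the variation is at most $\ell\le s^2$.

Let $P_j=\frac12(I+\gamma(u_j))$. These are orthogonal projections with $\|P_j-P_{j-1}\|\le\psi/2$, and
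\[
A_j^{-1}=(1+\tau)^{-1}P_j+\tfrac12(I-P_j).
\]
If $\gamma(e_{i-1})\phi=\phi$, then $\gamma(\cos t\,e_{i-1}+\sin t\,e_i)$ acts on the plane of the orthogonal vectors $\phi$ and $\gamma(e_i)\phi$ as the reflection that fixes $\cos(t/2)\phi+\sin(t/2)\gamma(e_i)\phi$. Starting from $\phi_0=(1+e_0)/\sqrt2\in\cH_{\le1}$, this gives unit vectors $\phi_j=P_j\phi_j$ with
\[
P_j\phi_{j-1}=\cos(\psi/2)\,\phi_j,\qquad\phi_\ell=2^{-(m+1)/2}(1+e_m)\wedge\dots\wedge(1+e_0).
\]
Exactly half of the $2^{2n+3}$ terms of $\phi_\ell$ have degree above $n+1$. Hence $\dist(\phi_\ell,\cH_{\le n+1})=1/\sqrt2$.

Let $x_0=\phi_0$ and $x_j=A_j^{-1}x_{j-1}$. As $\|x_j\|\le1$, we have $\|(I-P_j)x_j\|\le\frac12(\|(I-P_{j-1})x_{j-1}\|+\psi/2)$, and so $\|(I-P_j)x_j\|\le\psi/2$ by induction. Splitting $x_{j-1}$ by $P_{j-1}$ then gives
\[
\|P_jx_j-\phi_j\|\le\|P_{j-1}x_{j-1}-\phi_{j-1}\|+\tau+\psi^2/4+\psi^2/8 .
\]
Thus $\|x_\ell-\phi_\ell\|\le\ell(\tau+\frac38\psi^2)+\psi/2\le(2m+1)/s\le1/5$. Lemma \ref{lem:reduce} gives $\err_n\ge1/\sqrt2-1/5>1/2$.
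\end{proof}

\subsection{A lower bound with the sharp convergence factor}

To obtain the factor $\rho$, the path $u_j$ must raise the degree as efficiently as possible. We conjugate by an exponential weight in the degree, as in the method of Combes and Thomas \cite{CT}, and choose the path so that the norm of the conjugated product equals the product of the norms. The next lemma provides such a path. Its pairing of $\gamma$ and $\beta$ through a shift is modelled on the ground state of Kitaev's chain \cite{Kit}.

\begin{lem}\label{lem:path}
Let $\ell\ge1$ and $0<\vartheta<\pi/2$. There exist a space $E$ with $\dim E\le\ell$, unit vectors $u_1,\dots,u_\ell\in E$ with $\|u_{j+1}-u_j\|\le2\sin\vartheta$, and unit vectors $\phi_0,\dots,\phi_\ell\in\cH$ such that
\[
\gamma(u_j)\phi_{j-1}=\big(\cos\vartheta\,I+\sin\vartheta\,\beta(u_j)\big)\phi_{j-1}=\phi_j,\qquad j=1,\dots,\ell .
\]
\end{lem}
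\begin{proof}
Consider a real Hilbert space with orthonormal basis $e_0,e_1,\dots$, and the shift $Se_i=e_{i+1}$. Let $O_0=I$. Given an orthogonal operator $O_{j-1}$, let $u_j$ be the solution of
\[
u_j=SO_{j-1}\zeta_j,\qquad\zeta_j=\cos\vartheta\,e_0+\sin\vartheta\,u_j .
\]
It exists and is unique because $\sin\vartheta<1$. It lies in the range of $S$, so $u_j\perp e_0$. Then $\|u_j\|^2=\cos^2\vartheta+\sin^2\vartheta\,\|u_j\|^2$ shows that $\|u_j\|=1$.

Let $G_j$ rotate the plane of $e_0$ and $u_j$ through the angle $2\vartheta$, from $e_0$ towards $u_j$, and fix the orthogonal complement. Set $O_j=O_{j-1}G_j$. Since $G_j^{-1}\zeta_j=\cos\vartheta\,e_0-\sin\vartheta\,u_j$, we have
\[
\|u_{j+1}-u_j\|=\|SO_j(\zeta_{j+1}-G_j^{-1}\zeta_j)\|=\sin\vartheta\,\|u_{j+1}+u_j\|\le2\sin\vartheta .
\]

Let $E$ be the span of the $u_j$. The space $\mathbb Re_0\oplus E$ is invariant under every $G_j$. On it we define $J(te_0+u)=tI+\beta(u)$. By \eqref{eq:car},
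\begin{gather}
J(\xi)^\top J(\xi')+J(\xi')^\top J(\xi)=2\langle\xi,\xi'\rangle I,\qquad\gamma(u)J(\xi)=J(\xi)^\top\gamma(u),\label{eq:J1}\\
J(\zeta_j)J(\xi)J(\zeta_j)=J(G_j\xi).\label{eq:J2}
\end{gather}
For $\xi$ in the plane of $e_0$ and $u_j$, identity \eqref{eq:J2} is multiplication by $e^{2i\vartheta}$, with $\beta(u_j)$ in the role of $i$. For $\xi$ orthogonal to this plane, it holds because $\beta(\xi)$ anticommutes with $\beta(u_j)$.

Put $\xi_j=O_{j-1}\zeta_j$, so that $S\xi_j=u_j$. Let $\chi_1,\dots,\chi_d$ be an orthonormal basis of the span of the $\xi_j$. Then the $S\chi_i$ form an orthonormal basis of $E$. By \eqref{eq:car} and \eqref{eq:J1}, the matrices $T_i=\gamma(S\chi_i)J(\chi_i)$ are commuting involutions.

We claim that they have a common fixed vector. A nonempty product of distinct $T_i$ is a linear combination of nonempty products of distinct members of the family $\gamma(S\chi_i),\beta(S\chi_i)$, which consists of $2d$ invertible, pairwise anticommuting matrices. Each such product anticommutes with some member of the family: with any of its factors if its length is even, and with any other member if its length is odd. It therefore has trace zero. Hence the projection $\prod_i\frac12(I+T_i)$ has trace $2^{-d}\dim\cH=1$, which proves the claim. Let $\phi_0$ be a unit vector in its range. Then $\gamma(S\chi_i)\phi_0=J(\chi_i)\phi_0$ for all $i$, and by linearity
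\[
\gamma(u_j)\phi_0=J(\xi_j)\phi_0,\qquad j=1,\dots,\ell .
\]

Finally, write $J_j=J(\zeta_j)$, which is orthogonal, and let $\phi_j=J_j\cdots J_1\phi_0$. By \eqref{eq:J2} we have $J(\xi_j)=J_1\cdots J_{j-1}J_jJ_{j-1}\cdots J_1$. Using \eqref{eq:J1}, we obtain
\[
\gamma(u_j)\phi_{j-1}=J_{j-1}^\top\cdots J_1^\top\gamma(u_j)\phi_0=J_{j-1}^\top\cdots J_1^\top J(\xi_j)\phi_0=J_j\cdots J_1\phi_0=\phi_j .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:sharp}
Let $1<\kappa<\infty$, $n\ge1$ and $W=\lceil\sqrt{n\omega}+5\omega\rceil$, with $\omega$ and $\nu$ as in \eqref{eq:hard}. If $V\ge2\nu(n+5W)$, then
\[
\err_n(\kappa,V)\ge\tfrac1{39}\,\rho^{\,n+9W}.
\]
The hard problem can be taken to have any number of steps $\ell\ge5(n+5W)^2$.
\end{prop}
\begin{proof}
Put $\eta_0=\ln(1/\rho)$, so that $\omega=\coth\eta_0$ and $\nu=1/\sinh\eta_0$. Let $q=\lceil n/W\rceil+4$ and $m=qW$. The choice of $W$ gives
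\[
\sqrt\kappa\le m\le n+5W,\qquad m\omega\le W^2,\qquad W\ge5 .
\]

\emph{Step 1: weighted norms.} For the blocks \eqref{eq:hard} we have $A_j^{-1}=\sigma_0I+\sigma_1\gamma(u_j)$, where $\sigma_0+\sigma_1=1/(1+\tau)$ and $\sigma_0-\sigma_1=1/(1+\kappa\tau)$. For $\eta\in\mathbb R$, let $Z_\eta$ multiply elements of degree $k$ by $e^{\eta k}$, and set $U_\eta=Z_\eta UZ_\eta^{-1}$. Then
\begin{equation}\label{eq:tilt}
Z_\eta A_j^{-1}Z_\eta^{-1}=\big(\sigma_0I+\sigma_1\sinh\eta\,\beta(u_j)\big)+\sigma_1\cosh\eta\,\gamma(u_j).
\end{equation}
The first term is an orthogonal matrix multiplied by $r(\eta)=(\sigma_0^2+\sigma_1^2\sinh^2\eta)^{1/2}$. Therefore
\[
\|U_\eta\|\le e^{\ell h(\eta)},\qquad h(\eta)=\ln\big(r(\eta)+\sigma_1\cosh\eta\big).
\]
Differentiation gives $h'(\eta)=\sigma_1\sinh\eta/r(\eta)$ and $h''(\eta)\le\sigma_1\cosh\eta/r(\eta)$.

\emph{Step 2: choice of the blocks.} Define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=h'(\eta_0)$, that is,
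\[
\tan\vartheta=\frac{\sqrt\kappa\,\tau}{1+(\kappa+1)\tau/2}.
\]
For $\tau\le1/\kappa$ we have $\sin\vartheta\ge\tau\sqrt{\kappa/5}$. As $\ell\ge5m^2$ and $m\ge\sqrt\kappa$, continuity gives $\tau\in(0,1/\kappa]$ with $\ell\sin\vartheta=m$. For this $\tau$ we have $\ell\kappa\tau^2\le5m^2/\ell\le1$.

Take the $u_j$ from Lemma \ref{lem:path}. The variation is at most $2\nu\ell\sin\vartheta=2\nu m\le V$. At $\eta=\eta_0$, the matrix \eqref{eq:tilt} maps $\phi_{j-1}$ to $e^{h(\eta_0)}\phi_j$. Moreover,
\[
e^{h(\eta_0)}\ge\sigma_0+\sigma_1\cosh\eta_0=\frac{1+(\kappa+1)\tau}{1+(\kappa+1)\tau+\kappa\tau^2}\ge e^{-\kappa\tau^2}.
\]
It follows that
\[
\Gamma:=\|U_{\eta_0}\|=e^{\ell h(\eta_0)}\ge e^{-1}.
\]
Since $r^2=\sigma_0^2-\sigma_1^2+\sigma_1^2\cosh^2\eta$, both $r$ and $\cosh\eta/r$ increase with $\cosh\eta$. Hence, for $|\eta-\eta_0|\le1/W$, we have $\ell h''(\eta)\le e^{1/W}\ell h'(\eta_0)\coth\eta_0\le2W^2$. Taylor's theorem then yields
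\begin{equation}\label{eq:near}
\|U_{\eta_0\pm1/W}\|\le\Gamma e^{\pm q+1}.
\end{equation}

\emph{Step 3: localization in the degree.} Let $\Pi_i$ be the projection onto the degrees $iW\le k<(i+1)W$. For $d\in\mathbb Z$, set $\mu_d=\max_i\|\Pi_{i+d}U_{\eta_0}\Pi_i\|$. This is the norm of the $d$-th block diagonal of $U_{\eta_0}$, so $\Gamma\le\sum_d\mu_d$. For every real $t$, the identity $U_{\eta_0}=Z_{-t}U_{\eta_0+t}Z_t$ gives
\begin{equation}\label{eq:band}
\|\Pi_{i+d}U_{\eta_0}\Pi_i\|\le e^{-tdW+|t|W}\,\|\Pi_{i+d}U_{\eta_0+t}\Pi_i\| .
\end{equation}
Taking $t=\pm1/W$ and using \eqref{eq:near}, we obtain $\mu_d\le\Gamma e^{2-|d-q|}$. The terms with $|d-q|\ge4$ sum to at most $2\Gamma e^{-2}/(1-e^{-1})<\Gamma/2$. So $\mu_d\ge\Gamma/14$ for some $d$ with $|d-q|\le3$. By \eqref{eq:band} with $t=-\eta_0$, there is an $i$ such that
\[
\|\Pi_{i+d}U\Pi_i\|\ge\frac{\rho^{(q+4)W}}{14e}\ge\frac{\rho^{\,n+9W}}{39}.
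\]
Let $y$ be a unit vector in the range of $\Pi_i$ that attains this norm. It lies in $\cH_{\le k}$ with $k=(i+1)W-1$. Since $(d-1)W\ge n$, the range of $\Pi_{i+d}$ is orthogonal to $\cH_{\le k+n}$. The result follows from Lemma \ref{lem:reduce}.
\end{proof}

\subsection{The optimal number of rounds}

We can now combine the upper and lower bounds. Let $n_*(\epsilon,\kappa,V)$ be the least $n\ge1$ with $\err_n(\kappa,V)\le\epsilon$, and recall that $L=\ln(1/\epsilon)$.

\begin{thm}\label{thm:main}
For the deterministic methods defined by \eqref{eq:query}, the following hold.
\begin{enumerate}
\item[(a)] Let $1<\kappa<\infty$, $n\ge1$, $\omega=(\kappa+1)/(2\sqrt\kappa)$ and $W=\lceil\sqrt{n\omega}+5\omega\rceil$. Then
\[
\tfrac1{39}\,\rho^{\,n+9W}\le\err_n(\kappa,\infty)\le\rho^{\,n+1}.
\]
In particular $\err_n(\kappa,\infty)^{1/n}\to\rho$ as $n\to\infty$. As $\epsilon\to0$, uniformly in $\kappa\ge2$,
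\[
n_*(\epsilon,\kappa,\infty)=\big(1+O(L^{-1/2})\big)\frac{L}{\ln(1/\rho)} .
\]
\item[(b)] Let $2\le\kappa\le\infty$ and $1\le V\le\infty$, not both infinite, and let $0<\epsilon\le1/2$. Then $n_*(\epsilon,\kappa,V)$ lies between two absolute positive multiples of \eqref{eq:law}.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The lower bound is Proposition \ref{prop:sharp}. In Algorithm \ref{alg:cheb}, the blocks enter only through the products $\cA x^{(k)}$, and $x^{(0)}=0$. Hence $x^{(n+1)}$ is available after $n$ rounds of $\ell$ queries, and Theorem \ref{thm:cheb} with $\alpha=0$ gives the upper bound. For $\kappa\ge2$ and $\eta_0=\ln(1/\rho)$ we have $\eta_0\le\omega\eta_0\le2$, so $W\eta_0\le\sqrt{2n\eta_0}+12$. This gives the asymptotic formula.

(b) We use two elementary facts. For $\kappa\ge2$, we have $2\le\sqrt\kappa\ln(1/\rho)\le3$. For any fixed $c>0$, the solution $t>0$ of $t\ln(1+t/V)=cL$ is within constant factors of $\sqrt{VL}+L/\ln(2+L/V)$, as is seen by treating $L\le V$ and $L\ge V$ separately.

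Each iteration of Algorithm \ref{alg:win} takes one round of products and one round of shifted solves with the blocks $\widehat K_i$. The upper bound therefore follows from (a) and \eqref{eq:winrate}.

For $L\le250$, the expression \eqref{eq:law} is at most a constant multiple of $\min\{\sqrt\kappa,\sqrt V\}$, and the lower bound follows from Proposition \ref{prop:const}. For $L>250$, let $n=n_*$ and
\[
\eta=\max\big\{\ln(1/\rho),\ \arsinh(132n/V),\ 1/n\big\},
\]
where a term is zero if its parameter $\kappa$ or $V$ is infinite. We apply Proposition \ref{prop:sharp} with the contrast $\kappa'\le\kappa$ whose factor is $e^{-\eta}$. For this contrast, $\omega=\coth\eta\le1+1/\eta\le2n$, so $W\le13n$ and
\[
2\nu(n+5W)\le132n/\sinh\eta\le V .
\]
Hence $\epsilon\ge\frac1{39}e^{-118n\eta}$, which implies $n\eta\ge L/120>1$. The maximum defining $\eta$ is thus not attained by $1/n$. Therefore either $n\ln(1/\rho)\ge L/120$ or $n\arsinh(132n/V)\ge L/120$. Since $\arsinh(132t)$ is at most a constant multiple of $\ln(1+t)$ for $t\ge0$, the two facts above complete the proof.
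\end{proof}

\begin{rem}
The exact factor in (a) refers to a model in which operations with $K$ alone are free. If these are charged too, an iteration of Algorithm \ref{alg:cheb} with $\alpha>0$ takes two rounds. It is then asymptotically optimal within a factor of two, and (b) is unchanged. For $\alpha>0$ both algorithms need only $O(\ell)$ products and shifted solves per round.
\end{rem}

\section{Conclusions}\label{sec:conc}

Block $\alpha$-circulant preconditioners can be used within a linear Chebyshev-type iteration when the diffusion blocks vary and do not commute. With the representative $I_N+\theta K$, the standard iteration, like every Krylov method, has a worst-case factor of at least $\sin(\pi\rho/2)$. The modified recurrence has the factor $\rho$, with an explicit bound on the effect of inexact inner solves. In the deterministic black-box model, no choice of averages or matrix functions improves on $\rho$. The better of our two iterations uses the optimal number of rounds up to a constant factor, for all $\kappa\ge2$, $V\ge1$ and $\epsilon\le1/2$.

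The upper bounds hold for every $\ell$ and $N$. The lower bounds need many steps and matrices of very large dimension, and they do not cover randomized methods or methods that inspect the entries of the blocks, such as algebraic coarsening. We have not shown that they are attained by discretized diffusion operators in two or three space dimensions. That question remains open, and the practical performance of the two iterations has yet to be tested numerically.

\appendix
\section{The conformal map in Theorem \ref{thm:krylov}}\label{app}

We have $|\varphi(1)|=\tanh(\Delta/2)$, where $\Delta$ is the hyperbolic distance between $0$ and $1$ in the domain \eqref{eq:Omega}.

For $1<\theta<\kappa$, this domain is the strip $-\theta/(\kappa-\theta)<\Re(\zeta)<\theta/(\theta-1)$. The increasing affine map onto the strip $0<\Re(y)<1$ sends $0$ and $1$ to $y_0=(\theta-1)/(\kappa-1)$ and $y_1=\kappa y_0/\theta$. In the variable $t=\ln(y/(1-y))$, these points are $t_0=\ln\frac{\theta-1}{\kappa-\theta}$ and $t_0+\ln\kappa$. By the product formula for the sine,
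\[
\Delta=\int_{y_0}^{y_1}\frac{\pi\,dy}{\sin\pi y}=\int_{t_0}^{t_0+\ln\kappa}G(t)\,dt,\qquad G=\frac{\pi y(1-y)}{\sin\pi y}=\prod_{k\ge1}\Big(1+\frac{y(1-y)}{k(k+1)}\Big)^{-1}.
\]
The function $G$ is even, increases with $|t|$, and is at most one. The integral is therefore smallest for $t_0=-\frac12\ln\kappa$, that is, for $\theta=\sqrt\kappa$. In that case $y_0=(1-\rho)/2$ and $y_1=(1+\rho)/2$, which gives
\[
\Delta=\ln\frac{1+\sin(\pi\rho/2)}{1-\sin(\pi\rho/2)}\le\ln\kappa,\qquad|\varphi(1)|=\sin(\pi\rho/2).
\]

For $\theta\le1$ or $\theta\ge\kappa$, the domain is a half-plane, and $\Delta$ equals $\ln(\kappa/\theta)$ or $\ln\theta$ respectively. Both values are at least $\ln\kappa$. Hence $|\varphi(1)|\ge\sin(\pi\rho/2)$ for every $\theta>0$.

\end{document}
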